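\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aut}{\mathrm{Aut}}
\renewcommand{\refname}{}

\begin{document}

\title{A convexity proof of the Bauer--Golinelli formula\\
for the kernel of a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Bauer and Golinelli for the
limiting height of the delta peak at zero in the spectrum of an
Erd\H{o}s--R\'enyi graph. The proof covers every fixed average connectivity
$\alpha>0$, and gives the dimension of the kernel over any field. We add the
vertices one at a time. The mean growth of the kernel is bounded by a convex
function of the size of its support, and explicit local vectors confine this
size between two points at which the function has the same value. No spectral
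theory and no equation for the support are needed. We also derive the second
result of Bauer and Golinelli: in the thermodynamic limit, their maximal finite
bicolored trees account for the whole peak exactly when $\alpha$ lies outside
the interval $(1.421529\cdots,\,3.154985\cdots)$.
\end{abstract}

Take $N$ vertices and join each pair independently with probability
$p=\alpha/N$, where the average connectivity $\alpha>0$ stays fixed as $N$
grows. Call $G$ the resulting graph, $H$ its adjacency matrix, and $Z$ the
dimension of the kernel of $H$. When $H$ is read as a hopping Hamiltonian,
$Z/N$ is the height of the delta peak at zero energy.

Bauer and Golinelli \cite{BG} found an expression $z(\alpha)$ for the limit of
$Z/N$. They used leaf removal, a process first analyzed by Karp and Sipser
\cite{KS}. This settles the case $\alpha\le e$, but for $\alpha>e$ it leaves an
extensive core and gives only a lower bound \cite{note1}. They also computed the
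contribution $z_{loc}(\alpha)$ of certain finite trees to the peak, and found
that $z_{loc}<z$ precisely between two thresholds $\alpha_d$ and $\alpha_r$.

The formula for $z(\alpha)$ was proved for all $\alpha$ by Bordenave, Lelarge
and Salez \cite{BLS}. They pass to a self-adjoint operator on an infinite tree,
derive from its resolvent a distributional equation for the spectral mass at
zero, analyze the solutions of that equation, and compare the outcome with leaf
removal. Van der Hofstad, M\"uller and Zhu \cite{HMZ} gave a proof valid over
any field. They grow the graph at fixed $p$, perturb both the rows and the
columns of $H$, sort the vertices into five types, and establish approximate
fixed point equations for the proportions of the types. These works also treat
other degree distributions or edge weights (see also \cite{HMZ2}), which we do
not. Finer results on the rank and on the spectrum near zero are in
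\cite{GKSS,CS}.

This letter gives a short proof of the formula, followed by a proof of the
result on $z_{loc}$. The new point is that \emph{the size of the support of the
kernel never has to be determined}. A bounded neighborhood shows that some
vertices are in the support and that some others are not. For $\alpha>e$ a
finite fraction stays undecided, but convexity shows that their status does not
matter. The only input on random graphs is that they look locally like Poisson
trees. In particular we use no result on leaf removal.

Several ingredients are borrowed. Growing the graph at fixed $p$ and integrating
the increments is the scheme of \cite{HMZ}, which leads to the same integral.
Pinning a few coordinates to suppress accidental linear relations comes from
Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR}, and has a
precursor in \cite{Mon}. We need only its simplest case, which we prove. The
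recursion on trees is that of \cite{KS}, studied as a game in \cite{HM}.

\bigskip

We begin with the functions that enter the results. Consider the system
\begin{equation}\label{AB}
 A=\alpha e^{-B},\qquad B=\alpha e^{-A}.
\end{equation}
It has exactly one solution with $A=B$, namely the Lambert function $W(\alpha)$.
A solution with $B-A=2s>0$ has $B/A=e^{2s}$, so these solutions are
\begin{equation}\label{param}
 A=\frac{se^{-s}}{\sinh s},\qquad B=\frac{se^{s}}{\sinh s},\qquad
 \log\alpha=\log\frac{s}{\sinh s}+s\coth s .
\end{equation}
Here $d\log\alpha/ds=1/s-s/\sinh^2 s>0$, and $\alpha$ runs from $e$ to $\infty$.
From now on $(A,B)$ denotes the pair (\ref{param}) if $\alpha>e$, and $(W,W)$ if
$\alpha\le e$. Both functions are continuous, vanish at $0$ and are analytic
away from $e$. For $\alpha>e$ we have $A<1<W<B$. Define
\[
 B_0=\alpha,\qquad A_k=\alpha e^{-B_k},\qquad B_{k+1}=\alpha e^{-A_k}.
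\]
The map $B_k\mapsto B_{k+1}$ is increasing and bounded by $B_0$. So $B_k$
decreases to its largest fixed point $B$, and $A_k$ increases to $A$.

Now put
\begin{equation}\label{z}
 z(\alpha)=-1+\frac{A+B+AB}{\alpha}.
\end{equation}
We need two facts. First, differentiating (\ref{AB}) for $\alpha\ne e$ gives
$A'+AB'=A/\alpha$ and $B'+BA'=B/\alpha$. Adding and integrating,
\begin{equation}\label{int}
 z(\alpha)=\frac1\alpha\int_0^\alpha\Big(\frac{A(a)+B(a)}{a}-1\Big)\,da .
\end{equation}
Second,
\begin{equation}\label{convex}
 \frac{x}{\alpha}+e^{-x}\le\frac{A+B}{\alpha}\qquad\text{for } A\le x\le B,
\end{equation}
because the left side is convex and, by (\ref{AB}), equality holds at both ends.

\bigskip

We can now state the main result.

\medskip\noindent
\textbf{Theorem 1.} \emph{For every fixed $\alpha>0$, and with the kernel taken
over any field, $\E\,|Z/N-z(\alpha)|\to0$ as $N\to\infty$.}
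\medskip

Almost sure convergence follows at once \cite{note2}. The Poisson tree of mean
$a$ is the Galton--Watson tree with Poisson$(a)$ offspring. We use the following
standard consequence of the second moment method \cite{vdH}.
\begin{itemize}
\item[(P)] Let a random graph have $n\to\infty$ vertices and edge probability
$p$, with $np\to a>0$. Fix $r$ and a property of the first $r$ generations of a
rooted tree. The fraction of vertices whose ball of radius $r$ is a tree with
this property converges in probability to the probability of the property in the
Poisson tree of mean $a$.
\end{itemize}

\emph{Local vectors.} In a rooted tree, no vertex is \emph{$0$-frozen}, a vertex
is \emph{$k$-free} if all its children are $k$-frozen, and a vertex is
\emph{$(k+1)$-frozen} if it has a $k$-free child. By induction, both properties
persist when $k$ increases. Being $k$-free or $k$-frozen depends only on $2k+1$
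generations of descendants. In the Poisson tree of mean $\alpha$, the number of
children with a property of probability $q$ is Poisson$(\alpha q)$. Hence, by
induction,
\begin{equation}\label{prob}
 \Prob(k\text{-free})=A_k/\alpha,\qquad
 \Prob(k\text{-frozen})=1-B_k/\alpha .
\end{equation}

Let $\delta_v$ be the unit vector at $v$. If $v$ is $k$-free, choose a
$(k-1)$-free child $w(u)$ of each child $u$ of $v$, and define recursively
$f_v=\delta_v-\sum_u f_{w(u)}$. For $k=0$ the sum is empty. Then $f_v(v)=1$, and
$f_v$ is supported on $v$ and its descendants at even distances up to $2k$.
Moreover
\begin{equation}\label{Hf}
 Hf_v=\delta_{\mathrm{parent}(v)},\qquad\text{or } Hf_v=0
 \text{ if $v$ is the root}.
\end{equation}
Indeed $Hf_{w(u)}=\delta_u$ by induction, and this cancels the term $\delta_u$
of $H\delta_v$.

Call a vertex of a graph $k$-free or $k$-frozen if its ball of radius $2k+1$ is
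a tree whose root has that property. Then:
\begin{itemize}
\item[(a)] \emph{If $v$ is $k$-free, some null vector is nonzero at $v$ and is
supported within distance $2k$ of $v$.} The vector is $f_v$.
\item[(b)] \emph{If $v$ is $k$-frozen, every null vector $f$ vanishes at $v$.}
For a $(k-1)$-free child $w$, we have $f(v)=f\cdot Hf_w=Hf\cdot f_w=0$.
\end{itemize}

\emph{The lower bound.} Let $F$ be the set of $(k+1)$-frozen vertices of $G$.
Let $U$ be the set of vertices whose ball of radius $2k+4$ is a tree in which at
most one child of the root fails to be $k$-frozen. Every neighbor $v$ of a
vertex $u\in U$ is in $F$. To see this, move the root from $u$ to $v$. If $v$
was a $k$-frozen child, it keeps its $(k-1)$-free child. If not, $u$ becomes a
$k$-free child of $v$.

So the rows of $H$ indexed by $U$ span a space of dimension at most $|F|$, and
$Z\ge|U|-|F|$. By (P) and (\ref{prob}),
\[
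 \frac{|U|-|F|}{N}\longrightarrow(1+B_k)e^{-B_k}-1+\frac{B_{k+1}}{\alpha}
\]
in probability. The right side tends to $z(\alpha)$ as $k\to\infty$. Therefore
\begin{equation}\label{lower}
 \E\,\big(z(\alpha)-Z/N\big)_+\longrightarrow0 .
\end{equation}

\emph{Adding a vertex.} For the upper bound, fix an integer $m\ge1$ and assume
$p\le1/2$. Let $G_n$ be the graph induced on $\{1,\dots,n\}$. For
$0\le t\le m\le n\le N$, let $K_{n,t}$ be the space of null vectors of $G_n$
that vanish at the \emph{pinned} vertices $1,\dots,t$. Each vertex $v\le n$
defines a linear form $\phi_v:f\mapsto f(v)$ on $K_{n,t}$. Put
\[
 S_{n,t}=\{v\le n:\phi_v\ne0\},\qquad X_{n,t}=p\,|S_{n,t}|,\qquad
 \sigma_{n,t}=\sum_{v\le n,\ v\sim n+1}\phi_v\quad(n<N),
\]
where $\sim$ denotes adjacency. The vectors of $K_{n+1,t}$ that vanish at $n+1$
are exactly the vectors of $K_{n,t}$ annihilated by $\sigma_{n,t}$, extended by
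zero. Counting dimensions,
\begin{equation}\label{step}
 \dim K_{n+1,t}-\one\{n+1\in S_{n+1,t}\}
 =\dim K_{n,t}-\one\{\sigma_{n,t}\ne0\}.
\end{equation}
We sum over $m\le n<N$, and use $Z\le\dim K_{N,t}+t$ and
$\dim K_{m,t}\le m-t$. This gives
\begin{equation}\label{sum}
 \E Z\le m+1+\sum_{m<n<N}
 \big[\Prob(n\in S_{n,t})+\Prob(\sigma_{n,t}=0)-1\big].
\end{equation}
The unpinned vertices are exchangeable, so the first probability is
$\E|S_{n,t}|/(n-t)$.

For the second, condition on $G_n$. The vertex $n+1$ has no neighbor in
$S_{n,t}$ with probability $(1-p)^{|S_{n,t}|}\le e^{-X_{n,t}}$. Otherwise
$\sigma_{n,t}=0$ requires a cancellation. Let $M_{n,t}$ be the largest number of
vertices that share one nonzero form $\phi_v$, with $M_{n,t}=0$ if $S_{n,t}$ is
empty. Deleting the edge from $v$ to $n+1$ shows that the conditional
probability of a cancellation is at most
\begin{equation}\label{cancel}
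 \sum_{v\in S_{n,t}}\Prob(v\sim n+1,\ \sigma_{n,t}=0)
 =\frac{p}{1-p}\sum_{v\in S_{n,t}}\Prob(v\not\sim n+1,\ \sigma_{n,t}=-\phi_v)
 \le2pM_{n,t},
\end{equation}
since at most $M_{n,t}$ of the events in the second sum can occur together.

Pinning makes this error small. Let $t<m$. When the vertex $t+1$ is pinned, the
support gains no vertex and loses every $v$ with $\phi_v=\phi_{t+1}\ne0$. By
exchangeability,
\[
 \E|S_{n,t}|-\E|S_{n,t+1}|
 \ge\frac{\E\,\#\{(v,w):\phi_v=\phi_w\ne0\}}{n-t}
 \ge\frac{\E M_{n,t}^2}{N}.
\]
The left side telescopes, so $\sum_{t<m}\E M_{n,t}^2\le N^2$. By
Cauchy--Schwarz, the average of $\E M_{n,t}$ over $t=0,\dots,m-1$ is at most
$N/\sqrt m$. Averaging (\ref{sum}) over these $t$, we obtain
\begin{equation}\label{main}
 \frac{\E Z}{N}\le\frac{m+1}{N}+\frac{2\alpha}{\sqrt m}
 +\frac1m\sum_{t<m}\ \frac1N\sum_{m<n<N}
 \E\Big[\frac{X_{n,t}}{p(n-t)}+e^{-X_{n,t}}-1\Big].
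\end{equation}

\emph{Convexity.} Fix $t$ and $a\in(0,\alpha)$, and take
$n=\lfloor a/p\rfloor$, so that $np\to a$. By (b), $S_{n,t}$ contains no
$k$-frozen vertex of $G_n$. By (a), it contains every $k$-free vertex at
distance more than $2k$ from the pinned vertices. The mean number of vertices
within distance $2k$ of them is at most $t\sum_{j\le2k}\alpha^j$, which is
bounded. So (P) and (\ref{prob}) give, for all $k$ and $\varepsilon>0$,
\[
 \Prob\big(A_k(a)-\varepsilon\le X_{n,t}\le B_k(a)+\varepsilon\big)
 \longrightarrow1 .
\]
Thus the distance from $X_{n,t}$ to the interval $[A(a),B(a)]$ tends to zero in
probability.

The bracket in (\ref{main}) lies in $[-1,1]$. By (\ref{convex}) at connectivity
$a$, the upper limit of its expectation is at most $(A(a)+B(a))/a-1$. Since
$1/N=p/\alpha$, the normalized sum over $n$ is $1/\alpha$ times the integral of
a step function of $a$. Fatou's lemma for bounded functions and (\ref{int})
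therefore give
\[
 \limsup_{N\to\infty}\frac{\E Z}{N}\le z(\alpha)+\frac{2\alpha}{\sqrt m}.
\]
Let $m\to\infty$. Together with (\ref{lower}), this proves Theorem 1.
\hfill$\square$

\bigskip

We turn to the null vectors carried by finite trees. Following \cite{BG}, a
\emph{pattern} in a graph is a finite subtree $T$, properly colored green and
brown, with two properties: every brown vertex has at least two neighbors in
$T$, and every edge of the graph at a green vertex belongs to $T$. Write $V_G$
and $V_B$ for the numbers of green and brown vertices, and $\Aut(T)$ for the
number of automorphisms that preserve the colors.

A pattern is \emph{maximal} if no larger pattern contains it, and
\emph{$R$-maximal} if no larger pattern with at most $R$ vertices does. In the
thermodynamic limit, finite trees are those whose size stays bounded as $N$
grows. So the frequency of maximal patterns of type $T$ means the number of
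$R$-maximal patterns of that type in $G$, divided by $N$, in the limit
$N\to\infty$ (in probability) followed by $R\to\infty$.

\medskip\noindent
\textbf{Theorem 2.} \emph{For every $\alpha>0$, the frequency of maximal
patterns of type $T$ is
\begin{equation}\label{rho}
 \rho(T)=\frac{B^{V_B}\alpha^{V_G-1}e^{-\alpha V_G}}{\Aut(T)},
\end{equation}
and the null vectors supported on such a pattern form a space of dimension
$V_G-V_B$. Let $A^\star$ be the smallest solution of
$A^\star=A\exp\big(\alpha(e^{A^\star-A}-1)\big)$. Then
\begin{equation}\label{zloc}
 z_{loc}(\alpha):=\sum_T(V_G-V_B)\,\rho(T)
 =\frac{A^\star+B+A^\star B-Be^{A^\star}}{\alpha}.
\end{equation}
The equation $\alpha A=1$ has exactly two roots $\alpha_d<\alpha_r$. We have
$z_{loc}<z$ for $\alpha_d<\alpha<\alpha_r$, and $z_{loc}=z$ otherwise.}
\medskip

Say \emph{free} or \emph{frozen} for $k$-free or $k$-frozen with some $k$. Root
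a pattern $T$ at any of its vertices. By induction from the leaves, its green
vertices are free in $T$ and its brown vertices are frozen in $T$. For green
$v$, the vector $f_v$ lives on green vertices, so (\ref{Hf}) holds in the
ambient graph. As in (a) and (b), each green vertex is in the support of a null
vector, while all null vectors vanish at the brown vertices. By (\ref{Hf}) also,
$H$ maps the vectors on the green vertices \emph{onto} the vectors on the brown
ones. This gives the dimension $V_G-V_B$. It also follows that two patterns
which meet agree on colors, so their union is a pattern unless it contains a
cycle.

We compute first in the Poisson tree. A vertex $v$ is free if and only if it is
green in some pattern of the subtree rooted at $v$. One direction is the
induction above. For the other, take the support of $f_v$ together with the
children of its vertices. So the root can lie in a pattern only if it is free,
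and then we color it green, or if it has at least two free children, and then we
color it brown. These cases exclude each other. In either case, grow a
\emph{cluster} from the root: color brown all children of a green vertex, and
color green all free children of a brown vertex.

Every pattern through the root lies in the cluster. Conversely, every finite
part of the cluster lies in a pattern: cut the cluster at a deep green
generation, and attach a pattern below each vertex of that generation. Hence the
root lies in a maximal pattern exactly when it has a finite cluster, and that
pattern is the cluster.

The probability that the cluster is a given rooted tree is a product of Poisson
weights. Each edge gives $\alpha$. Each green vertex gives $e^{-\alpha}$,
because it has no further child. Each brown vertex gives $e^{-A}$, because it
has no further free child. The product is divided by the number of automorphisms
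that fix the root. Now sum over the inequivalent roots of $T$ and use
$\alpha e^{-A}=B$. The cluster has type $T$ and a green root with probability
$V_G\,\rho(T)$, and type $T$ and a brown root with probability $V_B\,\rho(T)$,
where $\rho(T)$ is the expression (\ref{rho}). Therefore
\begin{equation}\label{diff}
 z_{loc}=\Prob(\text{finite cluster, green root})
 -\Prob(\text{finite cluster, brown root}).
\end{equation}

For $j\ge0$, the numbers of children of a vertex that have exactly $j$ free
children are independent Poisson variables with means $\alpha e^{-A}A^j/j!$.
Conditioning the vertex to be free just removes the class $j=0$. So the green
generations below a free vertex form a Galton--Watson process. Its offspring
generating function is $q\mapsto\exp\big(\alpha(e^{A(q-1)}-1)\big)$, with mean
$\alpha A$. Its extinction probability is the smallest fixed point,
$A^\star/A$, and this is less than $1$ if and only if $\alpha A>1$.

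The first term of (\ref{diff}) is thus $A^\star/\alpha$. The numbers of free
children of the root with finite and with infinite clusters are independent
Poisson variables with means $A^\star$ and $A-A^\star$. So the second term is
$e^{-A}(e^{A^\star}-1-A^\star)$. This proves (\ref{zloc}). If $\alpha A\le1$,
then $A^\star=A$ and $Be^A=\alpha$, so $z_{loc}=z$.

To return to $G$, fix $\ell$ and $R\ge2\ell$, and consider the $R$-maximal
patterns with at most $\ell$ vertices. On average $G$ has $O(1)$ connected
subgraphs with at most $R$ vertices and a cycle. Discard the patterns contained
in one of them. The retained patterns are disjoint, since the union of two that
meet would contradict $R$-maximality. Whether a vertex lies in an $R$-maximal
pattern of type $T$ depends only on its ball of radius $R$. By (P), the fraction
of such vertices converges to the corresponding probability in the Poisson tree,
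which decreases to $(V_G+V_B)\rho(T)$ as $R\to\infty$. So the frequency is
indeed (\ref{rho}).

Now suppose $\alpha A>1$. With some probability $c>0$, the root of the Poisson
tree has two childless children and also a free child with an infinite cluster.
It then lies in arbitrarily large patterns. In $G$, consider the vertices $u$
that have two neighbors $w,w'$ of degree one and lie in a pattern $T'$ with
$\ell<|T'|\le R-\ell$. By (P), their limiting fraction, as $N\to\infty$ and then
$R\to\infty$, is at least $c$. Each gives a null vector $\delta_w-\delta_{w'}$,
and these vectors have disjoint supports. The supports also avoid the retained
patterns, because a retained pattern containing $w$ or $w'$ would contain $u$
and could be enlarged by $T'$. Theorem 1 now gives
\[
 z\ge c+\sum_{|T|\le\ell}(V_G-V_B)\,\rho(T)
\]
for every $\ell$. Hence $z\ge z_{loc}+c$.

It remains to locate the thresholds. On $(0,e]$, the function
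$\alpha A=\alpha W$ increases strictly from $0$ to $e$. For $\alpha>e$ we have
$\alpha A=ABe^A$. By (\ref{param}), both $AB=(s/\sinh s)^2$ and
$A=2s/(e^{2s}-1)$ decrease strictly from $1$ to $0$. So $\alpha A>1$ exactly on
an interval $(\alpha_d,\alpha_r)$ containing $e$, and Theorem 2 is proved.
\hfill$\square$

\medskip
At the thresholds $A=1/\alpha$ and $B=2\log\alpha$, so (\ref{AB}) becomes
$2\log\alpha=\alpha e^{-1/\alpha}$. This is the equation of \cite{BG}, with
roots $\alpha_d=1.421529\cdots$ and $\alpha_r=3.154985\cdots$.

\bigskip

The singularity at $\alpha=e$ can also be read from (\ref{int}). As $\alpha$
increases to $e$, the slope $d(A+B)/d\log\alpha=2W/(1+W)$ tends to $1$. As
$\alpha$ decreases to $e$, (\ref{param}) gives $A+B=2+2s^2/3+\cdots$ and
$\log\alpha=1+s^2/6+\cdots$, so the slope tends to $4$. Thus $z''$ jumps at $e$,
and $z$ is analytic at every other $\alpha>0$. For $\alpha>e$, strict convexity
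in (\ref{convex}) at $x=W$ gives $2W<A+B$. The derivation of (\ref{int}) applies
to the solution $(W,W)$ as well, so beyond $e$ the function $z$ exceeds the
analytic branch $-1+(2W+W^2)/\alpha$.

\bigskip

To conclude, the upper bound that leaf removal could not reach follows from the
dimension count (\ref{step}), a telescoping estimate on cancellations, and the
convexity inequality (\ref{convex}). The same argument works on both sides of
$e$. The thresholds $\alpha_d$ and $\alpha_r$ are the critical points of a
branching process with mean $\alpha A$. Their interpretation as
conductor-insulator transitions is a physical inference made in \cite{BG}, on
which we make no claim, and we have not rederived the critical amplitudes given
there in support of it.

\begin{thebibliography}{99}
\bibitem{note1} The text of \cite{BG} calls it an upper bound. The argument
given there bounds $Z$ from below, by the number of isolated vertices left by
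leaf removal.
\end{thebibliography}

\end{document}
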